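# The payoff memory required to reproduce the classical dynamics of reciprocity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical models of direct reciprocity let individuals imitate each other according to exact expected payoffs. Recent simulations suggest that a few remembered payoffs give similar results. Here we determine how many are needed to reproduce the classical predictions for arbitrary strategies. We consider the repeated donation game in a population of size $N$, with rare mutations, fixed game parameters and selection strength, and independently sampled memories. For two competing strategies, a bounded memory suffices. For any fixed number of three or more strategies, the least number of remembered games that always reproduces long-run abundances, to a fixed tolerance of at most $1/4$, is $(\tfrac12+o(1))\log N/\log\log N$. The lower bound holds for every imitation rule, even if any fixed number of final rounds is recalled from each game. It uses specially constructed strategies; for fixation probabilities and last-round recall, memory-one strategies are enough. The upper bound is attained by an explicit rule. By contrast, the usual rule of averaging last-round payoffs needs a memory of order $N$ when games are sufficiently long.

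## 1 Introduction

In models of cultural evolution, a behavior spreads when those who use it appear successful [1]. This appearance rests on limited evidence, particularly in models of direct reciprocity [2,3]. The value of a reciprocal strategy is an average over many rounds and co-players, and any single payoff says little about it. The classical approach nevertheless gives every individual access to the exact average [4].

Glynatsi, McAvoy and Hilbe [5] asked whether this assumption can be dropped. In their model, individuals remember the last one or two payoffs of one or two games, and they compare the averages of these payoffs. In simulations with $N=100$ players, two remembered payoffs already brought cooperation rates close to their classical values. The authors concluded that expected payoffs can be a useful approximation to limited memory. Related studies describe how sampled payoffs alter selection in one-shot games [6–8]. Recent simulations of repeated games found little effect of the number of sampled interactions [9]. All these studies examine particular updating rules. They do not say how much memory the classical model requires when that memory is used in the best possible way.

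Herein, we answer this question for rare mutations, fixed parameters, and independently sampled memories. We first show that averaging makes poor use of memory. Even with a growing memory, it can select defection where the classical model selects cooperation. We then construct a rule whose error decays like $n^{-2n}$, up to exponential factors, in the number $n$ of remembered games. Our main result is a matching lower bound. With fewer than about $\tfrac12\log N/\log\log N$ games, every rule gets the long-run abundances wrong on some set of at most three strategies.

Thus no fixed memory reproduces the classical model for all strategies and population sizes, but the required memory grows very slowly.

## 2 Model and Methods

We follow the framework of Ref. [5], except that we allow arbitrary imitation rules and sample memories independently. All proofs are in the supplementary material.

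**The repeated game.** In each round $t=0,1,\dots$, two players either cooperate or defect. Cooperation costs $c$ and gives the co-player $b$, where $b>c>0$. Another round follows with probability $\delta\in(0,1)$. If $u_t$ is the payoff in round $t$, the expected payoff of strategy $s$ against $s'$ is
$$\pi(s,s')=(1-\delta)\sum_{t\ge0}\delta^t\,\mathbb E u_t .$$
As noted in Ref. [5], this is also the expected payoff in the last round. The *cooperation rate* of a strategy is its probability of cooperating in the last round against itself.

Strategies may be random and may depend on the whole history of the game. *Memory-one* strategies depend only on the previous round, and they form the cube $[0,1]^5$. *Reactive* strategies $(y,p,q)\in[0,1]^3$ cooperate with probability $y$ initially, and with probability $p$ or $q$ after the co-player has cooperated or defected. Examples are ALLD $=(0,0,0)$ and Generous Tit-for-Tat, GTFT $=(1,1,q)$.

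**Payoff memory and imitation rules.** In each updating step, a random learner considers the strategy of a random role model. With *perfect memory*, the learner adopts it with probability $f(\beta\Delta)$, where $f(x)=1/(1+e^{-x})$. Here $\beta>0$ is the selection strength. The quantity $\Delta$ is the role model's expected payoff minus the learner's, each averaged over the other $N-1$ players.

With limited memory, a player's *record* of a game is the list of own payoffs in its last $m$ rounds, or in all rounds if the game was shorter. Learner and role model each hold $n\ge1$ records. Each record comes from a separate game against a co-player drawn uniformly from the other $N-1$ players. All $2n$ records are independent and are drawn afresh at each step.

An *imitation rule* is any function $\varphi$, not identically zero, that maps the $2n$ records to an imitation probability. It may be tailored to $N$, $n$ and all parameters, but it does not otherwise depend on the strategies. We write $D_i$ for the role model's last-round payoff in record $i$ minus the learner's. The *averaging rule* of Ref. [5], applied to last rounds, is
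$$\varphi=f\big(\beta(D_1+\dots+D_n)/n\big).$$

**The evolutionary process.** Mutations are rare [4,10]. Each mutant is drawn uniformly from a given set of strategies, and it fixes or disappears before the next one arises. We write $\rho(s\to s')$ for the fixation probability of one $s'$ mutant among $s$ residents. The *abundance* of a strategy is the long-run fraction of steps in which it is the resident. The *long-run cooperation rate* is the corresponding average of the residents' cooperation rates. A star marks quantities under perfect memory.

A rule is *$\varepsilon$-faithful for $d$ strategies* if, on every set of at most $d$ strategies, each abundance is within $\varepsilon$ of its value under perfect memory. Throughout, $b,c,\delta,\beta,m$ are fixed, and constants may depend on them. We put
$$B=\beta(b+c),\qquad \Lambda=\frac{\log N}{\log\log N}.$$

## 3 Results

**Accuracy of the averaging rule.** An average of $n$ payoffs has variance of order $1/n$. Because $f$ is nonlinear, this variance biases each imitation step. The biases then add up over the $N$ steps from one mutant to fixation.

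**Theorem 1.** *The averaging rule has the following properties.*

*(a) For all pairs of strategies, $|\log(\rho/\rho^*)|=O(N/n)$.*

*(b) Suppose $\delta>2c/(b+c)$, $n\to\infty$ and $n/N\to0$. There are generosities $q_N$ such that, on the set consisting of ALLD and $(1,1,q_N)$, the long-run cooperation rate tends to one under perfect memory and to zero under averaging.*

**Beyond averaging.** The bias is largely avoidable. The product $D_1D_2$ has mean exactly $\Delta^2$, and in the same way any polynomial of degree $n$ in $\Delta$ can be estimated without bias. Moreover, fixation probabilities depend only on the ratio of the two opposite imitation probabilities. Under perfect memory, this ratio is $e^{\beta\Delta}$. We therefore want a polynomial $P$ with $P(z)/P(-z)\approx e^z$.

Let $e_j$ be the $j$-th elementary symmetric polynomial, and define
$$\Phi(z_1,\dots,z_n)=\sum_{j=0}^n\frac{(2n-j)!}{(2n)!}\,e_j(z_1,\dots,z_n),\qquad P(z)=\Phi(z,\dots,z).$$
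Then $P(z)/P(-z)$ is the classical Padé approximant of $e^z$. We call
$$\varphi=\Phi(\beta D_1,\dots,\beta D_n)/P(B)\tag{1}$$
the *Padé rule*. For $n=2$, for example, it is proportional to $1+\beta(D_1+D_2)/4+\beta^2D_1D_2/12$.

**Theorem 2.** *Let $n+1>B$, and put*
$$\epsilon_n=\Big(\frac{n!}{(2n)!}\Big)^2B^{2n}\Big(1-\frac{B^2}{(n+1)^2}\Big)^{-n}.$$

*(a) The Padé rule takes values in $(0,1]$ and is strictly increasing in each $D_i$.*

*(b) For all $N\ge2$ and all pairs of strategies,*
$$|\log(\rho/\rho^*)|\le\frac{(N-1)B\,\epsilon_n}{2n+1}.$$

*(c) If $\epsilon_n\le1/2$, the rule is $\epsilon_n$-faithful for two strategies, for every $N$.*

*(d) Suppose mutants are uniform on the cube of all reactive strategies, or of all memory-one strategies. If $n\ge5\Lambda$, the long-run cooperation rate is within $O(1/N)$ of its value under perfect memory.*

Since $n!/(2n)!\le(n+1)^{-n}$, we have
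$$\epsilon_n\le(2B/n)^{2n}\qquad\text{for }n\ge2B.\tag{2}$$
For illustration, take the baseline parameters of Ref. [5], $b=3$ and $c=\beta=1$. For $N=100$ and $n=6$, the bound in (b) is less than $0.0125$. For $N=10^{10}$ and $n=10$, it is less than $0.0193$. Ten remembered payoffs thus reproduce every fixation probability to within 2% in a population of ten billion.

**A lower bound for all imitation rules.** A different rule might let its errors cancel in the course of a fixation. It might also get the abundances right despite wrong fixation probabilities, as the Padé rule does for two strategies. The next theorem shows that neither possibility reduces the memory to leading order.

**Theorem 3.** *Fix $\sigma\in(0,1/2)$. There is a constant $C>0$ such that the following holds for all sufficiently large $N$, all $n\le(\tfrac12-\sigma)\Lambda$, and every imitation rule.*

*(a) If $m=1$, there are two memory-one strategies with $|\log(\rho/\rho^*)|>N^\sigma$.*

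*(b) For any fixed $m$, there is a set of at most three strategies on which some abundance differs from its value under perfect memory by more than $1/4$. On the same set, the long-run cooperation rates differ by at least $C/n^2$.*

The idea behind (b) is as follows. We build two equally successful strategies that almost never replace each other directly. Evolution moves between them through a third strategy, so their abundances compare the selection along two different routes. A faithful rule must balance these routes to a precision of about $1/N$ per step. By varying the routes, we find that a certain ratio of polynomials of degree $n$ must match an exponential function to nearly this precision. That is only possible if $n^{2n}$ is roughly $N$ or larger.

**The minimal payoff memory.** Together, the three theorems determine the memory that the classical model requires.

**Corollary.** *Fix $\varepsilon\in(0,1/4]$, and let $n_d(N)$ be the least $n$ for which some rule is $\varepsilon$-faithful for $d$ strategies. Then $n_2(N)=O(1)$, whereas for every fixed $d\ge3$,*
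$$n_d(N)=\Big(\frac12+o(1)\Big)\frac{\log N}{\log\log N}.$$
*If $d\ge3$ and $\delta>2c/(b+c)$, the least $n$ for which the averaging rule is $\varepsilon$-faithful for $d$ strategies is $\Theta(N)$.*

The constant $1/2$ is independent of the game parameters and of the selection strength. It is also independent of $m$. Recalling more rounds and recalling more games had similar effects in the simulations of Ref. [5]. Here, no fixed number of additional rounds can make up for too few games.

## 4 Discussion

Expected payoffs seem to require knowledge of one's success against the entire population [5]. Our results show that a memory of that order is indeed needed for faithfulness when payoffs are averaged. A suitable rule needs far less, although it cannot do with a bounded amount.

Several of our ingredients are known. Schlag used imitation proportional to payoff differences to neutralize payoff noise [11]. In Monte Carlo simulation, Bhanot and Kennedy estimated exponentials from products of independent samples [12]. Exact acceptance ratios can be obtained from a random, unbounded number of samples [13,14]. In our setting, one could draw a Poisson number of records with mean $2B$ and imitate with probability $\prod_i(1+\beta D_i/B)/2$, which has mean $e^{\beta\Delta-B}$. The hard cap on memory is therefore essential for Theorem 3. Truncating this Poisson scheme already gives the order of our upper bound, with twice the constant.

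The closest lower bounds we know are due to Zhang, Cooper and De Sa [14]. They bound the mean number of samples of exact samplers with a prescribed convergence rate. They also show that the errors of inexact samplers can accumulate along a random walk. Theorem 3 instead concerns approximate rules with capped memory, and part (b) uses only three strategies and uniform mutation. The rate $n^{-2n}e^{O(n)}$ for rational approximation of the exponential function is classical [15,16], and Lemma 2 below is a variant of it. Strategies that recognize each other by early moves go back to Robson's secret handshake [17]. Our main contribution is to show that correct abundances force a rule to solve this approximation problem.

Our results have several limitations. Theorem 3(b) is a worst-case statement about nearly tied strategies, and these strategies are not reactive. It neither contradicts the simulations of Ref. [5] nor implies that cooperation needs a growing memory. Whether a bounded memory can match the classical cooperation rate on the reactive cube remains open. We do not treat positive mutation rates, or individuals who know the exact expected payoff of each remembered game.

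Finally, Ref. [5] samples distinct co-players and allows learner and role model to share a game. For such sampling and $m=1$, Section S3 shows that the same threshold governs fixation probabilities at a coarser resolution. We prove the Corollary only for independent sampling.

---

# Supplementary material

Section S1 collects standard facts about the process. Section S2 proves the three theorems and the Corollary. Section S3 considers sampling without replacement.

## S1 Basic properties of the model

**Fixation probabilities.** Consider $k$ mutants with strategy $s'$ among residents with strategy $s$. The mutants' expected payoff advantage is
$$\Delta_k=\frac{(N-k)\pi(s',s)+(k-1)\pi(s',s')-(N-k-1)\pi(s,s)-k\,\pi(s,s')}{N-1}.$$
Let $\lambda_k^\pm$ be the probabilities that the number of mutants increases or decreases, and let $g_k=\log(\lambda_k^+/\lambda_k^-)$. This is the log-ratio of the mean imitation probabilities in the two directions. It is finite in all cases below, because either the rule is strictly positive or all possible records have positive probability. The standard formulas for birth–death chains [1] give
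$$\rho(s\to s')=\Big(\sum_{i=0}^{N-1}e^{-(g_1+\dots+g_i)}\Big)^{-1},\qquad L:=\log\frac{\rho(s\to s')}{\rho(s'\to s)}=\sum_{k=1}^{N-1}g_k.\tag{S1}$$
In particular,
$$|\log(\rho/\rho^*)|\le(N-1)\max_k|g_k-g_k^*|.\tag{S2}$$
Under perfect memory, $g_k^*=\beta\Delta_k$, and hence
$$L^*=\frac\beta2\Big[(N-2)\big(\pi(s',s')-\pi(s,s)\big)+N\big(\pi(s',s)-\pi(s,s')\big)\Big].\tag{S3}$$

**Abundances.** On the set $\{s,s'\}$, the abundance of $s'$ is $f(L)$. For larger sets we use the tree formula [18]. In an irreducible chain on $d$ states, the stationary probability of a state is proportional to a sum over the spanning trees directed towards it. Each tree contributes the product of its $d-1$ transition probabilities. Hence, if all off-diagonal transition probabilities change by factors within $e^{\pm\zeta}$, all stationary probabilities change by factors within $e^{\pm2d\zeta}$.

## S2 Analytical results

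### S2.1 The averaging rule (Theorem 1)

**Computing the bias.** Let $D_1,\dots,D_n$ be the independent differences between a mutant's and a resident's last-round payoffs. They are bounded, with mean $\Delta_k$ and some variance $V_k$. The third and fourth central moments of their average $\bar D$ are $O(n^{-2})$. By Taylor's theorem,
$$\mathbb Ef(\beta\bar D)=f(\beta\Delta_k)+\frac{\beta^2V_k}{2n}f''(\beta\Delta_k)+O(n^{-2}).$$
Because $f(-x)=1-f(x)$, the left side equals $f(g_k)$. Using $f''(x)/f'(x)=-\tanh(x/2)$, we obtain
$$g_k=\beta\Delta_k-\frac{\beta^2V_k}{2n}\tanh\frac{\beta\Delta_k}{2}+O(n^{-2}),\tag{S4}$$
uniformly in $N$, $k$ and the strategies. Part (a) follows from (S2).

**Reversal of selection.** Let GTFT be the mutant and ALLD the resident. Against ALLD, GTFT cooperates in the last round with probability $u=1-\delta+\delta q$. Put $u_0=(b-c)/(b+c)$. Our assumption on $\delta$ says that $u_0>1-\delta$. For large $N$, we can therefore choose $q_N\in(0,1)$ such that $u=u_0-(nN)^{-1/2}$. By (S3),
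$$L^*=\tfrac12\beta(b+c)\sqrt{N/n}-\beta(b-c)\to\infty.$$

With $t=k/N$, we have uniformly $\Delta_k=cu_0(2t-1)+o(1)$ and $V_k=V(t)+o(1)$. Here $V$ is a quadratic polynomial, since the first two moments of each player's payoff are affine in $t$. Its endpoint values are $V(0)=c^2u_0(1-u_0)$ and $V(1)=b^2u_0(1-u_0)$. Consequently,
$$V(t)-V(1-t)=(2t-1)(b^2-c^2)u_0(1-u_0).$$
Pairing $t$ with $1-t$ shows that
$$I:=\int_0^1V(t)\tanh\frac{\beta cu_0(2t-1)}2\,dt>0.$$
Summing (S4) gives $L=L^*-(\beta^2I/2+o(1))N/n\to-\infty$. The long-run cooperation rates are $f(L^*)$ and $f(L)$, which proves (b). ∎

### S2.2 The Padé rule (Theorem 2)

**Positivity and monotonicity.** The coefficients $p_j$ of $P$ satisfy $p_{j+1}/p_j=(n-j)/((j+1)(2n-j))$. Therefore
$$zP''-(z+2n)P'+nP=0.\tag{S5}$$
We first show that $P$ and $P'$ have no zeros in the disc $|z|<n+1$. Such bounds are classical [20], but the argument is short.

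Let $Q$ be $P$ or $P'$, and suppose its degree is $l\ge1$. In both cases $Q(0)>0$ and $zQ''-(z+n+l)Q'+lQ=0$. The zeros $z_1,\dots,z_l$ are simple, because this equation is regular away from the origin. If $z_1$ is a zero of least modulus, then
$$z_1+n+l=\frac{z_1Q''(z_1)}{Q'(z_1)}=\sum_{j=2}^l\frac2{1-z_j/z_1}.$$
Each summand has real part at most one, since $|z_j/z_1|\ge1$. Thus $\operatorname{Re}z_1\le-(n+1)$, as required.

The Grace–Walsh–Szegő theorem [19] concerns symmetric polynomials that are affine in each variable. It states that any value taken with all variables in a disc is also taken with all variables equal to one point of that disc. We apply it to $\Phi$ and to $\partial\Phi/\partial z_i$, whose diagonals are $P$ and $P'/n$. It follows that neither vanishes on $[-B,B]^n$. Both are positive at the origin, and hence on the whole cube. The maximum of $\Phi$ on the cube is therefore $P(B)$. Since $|\beta D_i|\le B$, this proves (a).

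**Computing the ratio $\lambda_k^+/\lambda_k^-$.** The $D_i$ are independent with mean $\Delta$, so $\mathbb E\varphi=P(\beta\Delta)/P(B)$. Hence $g_k=g(\beta\Delta_k)$, where $g(z)=\log\big(P(z)/P(-z)\big)$.

Direct substitution shows that $e^zP(-z)$ also solves (S5). By Abel's identity, the Wronskian of the two solutions is a constant multiple of $z^{2n}e^z$. Comparing leading coefficients gives
$$P'(z)P(-z)+P(z)P'(-z)-P(z)P(-z)=(-1)^{n+1}\Big(\frac{n!}{(2n)!}\Big)^2z^{2n}.$$
The left side equals $(g'(z)-1)P(z)P(-z)$. For $|z|\le B$, the bound on the zeros $z_j$ of $P$ yields
$$|P(z)P(-z)|=\prod_j|1-z^2/z_j^2|\ge\big(1-B^2/(n+1)^2\big)^n.$$
Therefore
$$|g'(z)-1|\le\epsilon_n(z/B)^{2n}\qquad\text{for }z\in[-B,B].\tag{S6}$$
Integration gives $|g(z)-z|\le B\epsilon_n/(2n+1)$. Part (b) follows from (S2).

**Two strategies.** Since $\Delta_k$ is affine in $k$, we have $\beta(\Delta_k+\Delta_{N-k})=2L^*/(N-1)$ for every $k$. Since $g$ is odd,
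$$L=\frac12\sum_{k=1}^{N-1}\big[g(\beta\Delta_k)-g(-\beta\Delta_{N-k})\big].$$
By the mean value theorem and (S6), $L=\kappa L^*$ with $|\kappa-1|\le\epsilon_n$. For $\epsilon_n\le1/2$ we conclude
$$|f(L)-f(L^*)|\le|\log\kappa|\,\sup_x|xf'(x)|\le2\epsilon_n/e\le\epsilon_n.$$
This proves (c).

**The full strategy cube.** Let $n\ge5\Lambda$. By (b) and (2), $\rho/\rho^*=1+O(N^{-8})$ uniformly. Both probabilities are at least $e^{-O(N)}$.

Because $\delta<1$, expected payoffs are Lipschitz on the cube. By (S1), $\log\rho^*$ is then $O(N)$-Lipschitz. We can thus divide the cube into $M=O(N^5)$ equal cells and find numbers $\omega_{ij}$ with the following property. For $s$ in cell $i$ and $s'$ in cell $j$, both $\rho(s\to s')$ and $\rho^*(s\to s')$ lie in $[2\omega_{ij},3\omega_{ij}]$.

Declare such a replacement of $s$ by $s'$ a *renewal* with probability $\omega_{ij}/\rho(s\to s')\ge1/3$. After a renewal, the resident is uniform on its cell, independently of the past. The cells visited at renewals therefore form a Markov chain. Denote its transition matrix by $Z$ and its stationary distribution by $\nu$.

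For a function $F$ on the cube with values in $[1,2]$, let $T_i(F)$ be the expected sum of $F$ over the steps from a renewal in cell $i$ to the next renewal. By the law of large numbers, the long-run mean of $F$ is $\sum_i\nu_iT_i(F)\big/\sum_i\nu_iT_i(1)$.

Let $E(s)=\int\rho(s\to s')\,ds'$. Split $Z_{ij}$ and $T_i(F)$ according to the number $l$ of replacements that have occurred without renewal. The $l$-th term is an integral over paths $s_0,\dots,s_l$, with $s_0$ uniform on cell $i$. Its integrand has $l$ factors of the form $(\rho-\omega)/E$. It has one final factor, which is $\omega/(ME)$ for $Z_{ij}$ and $F/E$ for $T_i(F)$.

Now replace $\rho$ by $\rho^*$. Since $\rho-\omega\ge\rho/2$, each factor has relative change $O(N^{-8})$. In both processes, the terms with $l\ge N^2$ sum to at most $(2/3)^{N^2}e^{O(N)}$, whereas the term $l=0$ is at least $e^{-O(N)}$. Hence $Z_{ij}$ and $T_i(F)$ have relative change $O(N^{-6})$. By the tree formula, $\nu_i$ has relative change $O(MN^{-6})=O(1/N)$. Taking $F$ to be one plus the cooperation rate proves (d). ∎

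### S2.3 Preparations for the lower bound

In Sections S2.3–S2.5, we assume $n\le(\tfrac12-\sigma)\Lambda$. All estimates are uniform over imitation rules. We write $+1$ for cooperation and $-1$ for defection.

**Smoothness of arbitrary rules.** In our examples, the distribution of a record has the form $\mu_0\cdot(1+\sum_ix_ih_i)$, with one or two parameters $x_i$. The functions $h_i$ satisfy $|h_i|\le2$, and the bracket is at least $1/2$.

The mean imitation probability $A$ is then a nonnegative combination of products of $2n$ such brackets. Every partial derivative of $A$ of order $j$ is thus at most $(8n)^jA$ in absolute value. By the chain rule, for each fixed $j\ge1$,
$$\text{all partial derivatives of }\log A\text{ of order }j\text{ are }O(n^j).\tag{S7}$$

For a one-parameter family, write $A(x,y)$ when the role model has parameter $x$ and the learner has parameter $y$. This is a positive polynomial of degree at most $n$ in each variable. Put
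$$G(x,y)=\log\frac{A(x,y)}{A(y,x)}=-G(y,x).$$
If mutants have parameter $x_k$ and residents have parameter $y_k$, then $g_k=G(x_k,y_k)$.

**Two lemmas.** The first lemma lets us differentiate approximate identities.

**Lemma 1.** *Fix $\alpha>0$. Let $H=H_N$ be smooth on an interval of length at least $N^{-o(1)}$. Suppose $\sup|H|\le N^{-\alpha+o(1)}$, and $\sup|H^{(j)}|\le N^{o(1)}$ for each fixed $j$. Then $\sup|H'|\le N^{-\alpha+o(1)}$.*

*Proof.* Fix $j\ge2$. For large $N$, any point $x$ lies in a subinterval of length $N^{-\alpha/j}$. On this subinterval, the Taylor polynomial of $H$ at $x$ of degree $j-1$ is bounded by $\sup|H|+N^{-\alpha}\sup|H^{(j)}|\le N^{-\alpha+o(1)}$. By Markov's inequality [19], its derivative is bounded by $2j^2N^{\alpha/j}$ times as much. Thus $|H'(x)|\le N^{-\alpha+\alpha/j+o(1)}$. Since $j$ is arbitrary, the claim follows. ∎

**Lemma 2.** *Let $U,V$ be real polynomials of degree at most $n$ that are positive on $J=[-r,r]$. Let $\lambda>0$ and $R=\max(r,8n/\lambda)$. Then*
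$$\max_J\Big|\frac{U'}U-\frac{V'}V-\lambda\Big|\ge\frac\lambda2\,e^{-8n}\Big(\frac r{3R}\Big)^{2n}.$$

*Proof.* Call the left side $E$. The polynomial $W=U'V-UV'-\lambda UV$ has degree at most $2n$, and $\max_J|W|\le E\max_J|UV|$.

Let $z_j$ be the zeros of $UV$, with multiplicity. The mean of $1/|\zeta-z_j|$ over the disc $|\zeta|\le R$ is at most $2/R$. Some $\zeta$ in this disc therefore satisfies
$$\sum_j\frac1{|\zeta-z_j|}\le\frac{4n}R\le\frac\lambda2.$$
Since $W/(UV)=\sum_j\pm(z-z_j)^{-1}-\lambda$, we get $|W(\zeta)|\ge\frac\lambda2|UV(\zeta)|$. For $x\in J$ we have $|x-z_j|\le|\zeta-z_j|+2R$, and so
$$\max_J|UV|\le|UV(\zeta)|\prod_j\Big(1+\frac{2R}{|\zeta-z_j|}\Big)\le e^{8n}|UV(\zeta)|.$$
Finally, Bernstein's growth inequality [19] gives $|W(\zeta)|\le(2|\zeta|/r+1)^{2n}\max_J|W|$, and $2|\zeta|/r+1\le3R/r$. Together, these inequalities yield $\lambda/2\le(3R/r)^{2n}e^{8n}E$. ∎

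We apply Lemma 2 to $U(x)=A(x,0)$ and $V(x)=A(0,x)$. Let $r$ be fixed, and let $\lambda$ lie in a fixed compact subset of $(0,\infty)$. The bound is then at least $(C'n)^{-2n}$ for a constant $C'$. For large $N$ we have $C'n\le\log N$, and therefore
$$\max_{|x|\le r}|\partial_xG(x,0)-\lambda|\ge N^{-1+2\sigma}.\tag{S8}$$
We prove each part of Theorem 3 by contradicting (S8).

### S2.4 Memory-one strategies (Theorem 3a)

**The strategies.** The resident tosses a fair coin in every round. The mutant opens with a fair coin. After the outcomes $CC,CD,DC,DD$ (own action first), it cooperates with probabilities
$$\tfrac23,\quad\tfrac13+v,\quad\tfrac13-v,\quad\tfrac23,\qquad\text{where }0\le v\le\tfrac13.$$
If $X_t$ and $Y_t$ are the actions of the mutant and its co-player, the conditional mean of $X_{t+1}$ is $X_tY_t/3+v(X_t-Y_t)$.

Against the resident, $Y_t$ is a fair coin independent of $X_t$. Hence $\mathbb EX_{t+1}=v\,\mathbb EX_t=0$, and the four outcomes are equally likely in every round.

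Between two mutants, let $\chi_t=\mathbb EX_tY_t$. Then $\chi_0=0$, and
$$\chi_{t+1}=\tfrac19-2v^2(1-\chi_t),\qquad \mathbb EX_{t+1}=\chi_t/3.$$
Summing with weights $(1-\delta)\delta^t$, we find for the last round
$$a:=\mathbb EXY=\frac{\delta(1/9-2v^2)}{1-2\delta v^2},\qquad \mathbb EX=\mathbb EY=\frac{\delta a}3.$$
As $v$ varies, $a$ takes every value in $J=[-\delta/9,\delta/9]$.

All last-round outcomes thus have distributions in the family
$$\tfrac14\Big(1+x\big(XY+\tfrac\delta3(X+Y)\big)\Big).$$
Residents have parameter $0$, and mutants have parameter $x_k=a(k-1)/(N-1)$. The expected payoff in this family is $(b-c)(1/2+\delta x/6)$. Hence $g_k^*=\lambda x_k$, with $\lambda=\beta(b-c)\delta/6$.

**The contradiction.** Suppose that for arbitrarily large $N$, some rule satisfies $|\log(\rho/\rho^*)|\le N^\sigma$ for all these pairs, in both directions. Let $H(x)=G(x,0)-\lambda x$. By (S1), $|\sum_kH(x_k)|\le2N^\sigma$. After multiplication by $a/(N-1)$, the sum is a Riemann sum. By (S7),
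$$\int_0^aH(x)\,dx=O(N^{\sigma-1})\qquad\text{for all }a\in J.$$
Two applications of Lemma 1 give $\max_J|H'|\le N^{-1+\sigma+o(1)}$. This contradicts (S8). ∎

### S2.5 Three strategies (Theorem 3b)

**The strategies.** Let $(a_{ij})$ be a matrix of size two or three with entries in $[-1/4,1/4]$. Give the strategies distinct labels $(l_i,l_i')\in\{\pm1\}^2$. Strategy $i$ plays as follows.

- In round $0$, it plays a fair coin $\xi$.
- In rounds $m$ and $2m$, it plays $l_i\xi$ and $l_i'\xi$. These moves reveal its label to the co-player.
- In round $3m$, suppose it opened with cooperation, and the co-player opened with defection and showed the label of strategy $j$. Then it cooperates with probability $(1+4a_{ij})/2$.
- In all other cases and rounds, it plays a fresh fair coin.

When $i$ meets $j$, the actions $(X,Y)$ in round $3m$ have distribution $\frac14(1+a_{ij}X+a_{ji}Y)$. In each other round, they are uniform. Any $m$ consecutive rounds contain at most one of the rounds $0,m,2m,3m$, and their remaining actions are independent fair coins. Moreover, the length of the game is independent of the actions.

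The record of $i$ against $j$ therefore has distribution $\mu_0\cdot(1+a_{ij}h+a_{ji}h')$. Here $\mu_0$ is the distribution for two coin tossers, and $h,h'$ are fixed functions bounded by one. Averaging over co-players preserves this form, so (S7) applies.

With $\theta=(1-\delta)\delta^{3m}$, the payoff of $i$ against $j$ is $\frac{b-c}2+\frac\theta2(ba_{ji}-ca_{ij})$. The cooperation rate of $i$ is $(1+\theta a_{ii})/2$. By (S3),
$$\log\frac{\rho^*(j\to i)}{\rho^*(i\to j)}=\frac{\beta\theta}4\Big[(N-2)(b-c)(a_{ii}-a_{jj})-N(b+c)(a_{ij}-a_{ji})\Big].\tag{S9}$$
Put $\gamma=\beta\theta(b-c)/4$. For a symmetric matrix, detailed balance shows that the abundances under perfect memory are proportional to $e^{\gamma(N-2)a_{ii}}$.

**Marking one strategy.** To turn errors in abundance into errors in cooperation, we make strategy 2 slightly more cooperative. Let $\eta=\eta_0/n^2$, where $\eta_0>0$ is a sufficiently small constant. To *mark* a symmetric matrix, we increase $a_{22}$ by $\eta$, and we increase each $a_{2j}$ with $j\ne2$ by
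$$\eta\,\frac{(N-2)(b-c)}{N(b+c)}.$$
By (S9), marking leaves the abundances under perfect memory unchanged. By (S7), it changes each $g_k$, and its first derivatives in the matrix entries, by $O(\eta_0)$.

Below we define two families of marked matrices, which we call *tests*. In each test, $a_{22}=a+\eta$ for some $a$. The other diagonal entries lie, together with $a$, in an interval of length $\eta/8$. Suppose the abundance of strategy 2 is wrong by more than $1/4$ in some test. Then the long-run cooperation rate is wrong by at least
$$\frac\theta2\Big(\frac\eta4-\frac\eta8\Big)=\frac{\theta\eta_0}{16n^2},$$
and the theorem's conclusion holds. We may thus assume, for a contradiction, that for arbitrarily large $N$ some rule gets this abundance right to within $1/4$ in every test.

**Two identities.** For symmetric matrices, all records belong to the one-parameter family $\mu_0\cdot(1+x(h+h'))$. Let $G$ refer to this family. Consider a mutant with diagonal entry $a$, a resident with diagonal entry $z$, and off-diagonal entry $w$. Then
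$$L(a,z,w)=\sum_{k=1}^{N-1}G(x_k,y_k),\qquad x_k=w+\tfrac{k-1}{N-1}(a-w),\qquad y_k=z+\tfrac k{N-1}(w-z).$$
Define the corresponding integral
$$\ell(a,z,w)=\int_0^1G\big(w+t(a-w),\,z+t(w-z)\big)\,dt.$$
By (S7), $L/N=\ell+O(n/N)$, and the first derivatives of $L/N$ and $\ell$ differ by $O(n^2/N)$. Both $L$ and $\ell$ change sign when $a$ and $z$ are exchanged. Put
$$K(a,w)=\partial_a\ell(a,z,w)\big|_{z=a}=-\partial_z\ell(a,z,w)\big|_{z=a}.$$
With subscripts denoting partial derivatives, we claim that
$$G(a,w)=(a-w)\big[K(a,w)+K(w,a)\big],\tag{S10}$$
$$2\big[K(a,w)-K(w,a)\big]=(a-w)\big[K_2(a,w)+K_2(w,a)\big].\tag{S11}$$

To prove this, evaluate all derivatives of $G$ along the path $\big(w+t(a-w),\,a+t(w-a)\big)$ for $t\in[0,1]$. Replacing $t$ by $1-t$ exchanges the two coordinates. Therefore
$$K(a,w)=\int tG_1\,dt,\qquad K(w,a)=\int(1-t)G_1\,dt.$$
By the antisymmetry of $G$, the same substitution gives $\int G_2\,dt=-\int G_1\,dt$ and $\int G_{12}\,dt=0$. It follows that
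$$2(a-w)\int G_1\,dt=\int\frac{dG}{dt}\,dt=2G(a,w),$$
which is (S10). Next, differentiating under the integral sign,
$$K_2(a,w)+K_2(w,a)=\int\Big[2t(1-t)G_{11}+\big(t^2+(1-t)^2\big)G_{12}\Big]dt=\int2t(1-t)(G_{11}-G_{12})\,dt.$$
Multiply by $a-w$, use $dG_1/dt=(a-w)(G_{11}-G_{12})$, and integrate by parts. The result is $2\int(2t-1)G_1\,dt$, which is (S11).

**Tests with two strategies.** These tests show that selection under the rule is neither very weak nor very strong. For $a,w\in[-1/8,1/8]$ and $|\tau|\le\log4$, mark the matrix
$$\begin{pmatrix}a+\tau/(\gamma N)&w\\ w&a\end{pmatrix}.$$
Under perfect memory, strategy 1 has abundance $f(\tau)+o(1)$. Under the rule, write its abundance as $f(S(\tau))$. By (S1), (S7) and the definition of $K$,
$$S(\tau)-S(-\tau)=\frac{2\tau}\gamma\big(K(a,w)+O(\eta_0)+o(1)\big).$$

For $\tau=\pm\log4$, the values $f(\tau)$ are $0.8$ and $0.2$. Passing the tests thus requires
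$$S(\log4)-S(-\log4)\ge2\log\tfrac{11}9-o(1).$$
For $\tau=\pm\log\frac32$, the values are $0.6$ and $0.4$. Passing the tests thus requires
$$S(\log\tfrac32)-S(-\log\tfrac32)\le2\log\tfrac{17}3+o(1).$$
For small $\eta_0$ and large $N$, we conclude that $\gamma/8\le K(a,w)\le5\gamma$. By (S10),
$$\frac\gamma4\le\frac{G(x,y)}{x-y}\le10\gamma\qquad\text{for distinct }x,y\in[-1/8,1/8].\tag{S12}$$

**Tests with three strategies.** Let $r=10^{-5}$ and $J=[-r,r]$, and take $\eta_0\le r$. For $a,w\in J$ and $z\in[a-\eta/8,a]$, mark the matrix
$$\begin{pmatrix}a&-1/8&w\\ -1/8&a&0\\ w&0&z\end{pmatrix}.$$
Under perfect memory, the abundance of strategy 2 lies in $[1/3,1/2]$. Under the rule, it must lie in $[1/12,3/4]$.

Strategies 1 and 2 rarely replace each other. Before marking, and in either direction, we have for $k\le N/4$
$$y_k-x_k=\Big(a+\frac18\Big)\frac{N-2k}{N-1}\ge\frac1{20}.$$
By (S12), after marking, $g_k\le-\gamma/80+O(\eta_0)\le-\gamma/100$ for these $k$. By (S1), both fixation probabilities are at most $e^{-\gamma N/500}$.

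For the pairs that contain strategy 3, all entries lie in $[-2r,2r]$ before marking. By (S12), $|g_k|\le40\gamma r+O(\eta_0)\le45\gamma r$ for all $k$. For large $N$, these fixation probabilities are thus at least $e^{-50\gamma rN}=e^{-\gamma N/2000}$.

Now apply the tree formula. For each root, exactly one tree avoids the edge between 1 and 2. Its product of fixation probabilities is at least $e^{-\gamma N/1000}$, whereas that of each other tree is at most $e^{-\gamma N/500}$. Up to factors $1+o(1)$, the three abundances are therefore in the proportion
$$e^{L(a,z,w)}\;:\;e^{L'}\;:\;1,\qquad\text{where }L'=\log\frac{\rho(3\to2)}{\rho(2\to3)}.$$
Here we used that marking does not affect the pair $\{1,3\}$. Note that $L'$ does not depend on $w$.

Because the abundance of strategy 2 lies in $[1/12,3/4]$, we have
$$\log\big(1+e^{L(a,z,w)}\big)=L'+O(1).$$
Moreover, $L(a,z,w)\ge0$. Indeed, $L(a,a,w)=0$, and $\partial_zL/N=-K(a,w)+O(\eta_0)+o(1)<0$ on our range of $z$. Hence $L(a,z,w)=L'+O(1)$ for every $w\in J$. Comparing $w$ with $0$ yields
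$$\ell(a,z,w)-\ell(a,z,0)=O(n/N)\qquad\text{for }a,w\in J,\ z\in[a-\eta/8,a].\tag{S13}$$

**The contradiction.** Write $\approx$ for equality up to $N^{-1+o(1)}$, uniformly for arguments in $J$. By (S7), all derivatives of fixed order of $G$, $\ell$ and $K$ are at most $N^{o(1)}$. Also $\eta=N^{-o(1)}$, so Lemma 1 applies with $\alpha=1$.

Differentiating (S13) in $z$ at $z=a$ gives $K(a,w)\approx K(a,0)$. Differentiating this relation in $w$ gives $K_2(a,w)\approx0$. By (S11), $K(a,w)\approx K(w,a)$. Altogether,
$$K(a,w)\approx K(a,0)\approx K(0,a)\approx K(0,0).$$
By (S10), $G(x,0)\approx\lambda x$, with $\lambda=2K(0,0)\in[\gamma/4,10\gamma]$. A last application of Lemma 1 gives $\partial_xG(x,0)\approx\lambda$ on $J$. This contradicts (S8). ∎

### S2.6 The minimal payoff memory (Corollary)

Theorem 2(c) and (2) give $n_2(N)=O(1)$.

Now let $d\ge3$ and $n=\lceil(\frac12+\sigma)\Lambda\rceil$. By Theorem 2(b) and (2), the Padé rule satisfies $|\log(\rho/\rho^*)|\le N^{-2\sigma+o(1)}$. By the tree formula, it is $\varepsilon$-faithful for large $N$. By Theorem 3(b), no rule with $n\le(\frac12-\sigma)\Lambda$ is $\varepsilon$-faithful for large $N$. Since $\sigma$ is arbitrary, the formula for $n_d(N)$ follows.

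By Theorem 1(a) and the tree formula, the averaging rule is $\varepsilon$-faithful once $n$ exceeds a suitable multiple of $N$. Suppose it were $\varepsilon$-faithful along a sequence with $n/N\to0$. On a subsequence, either $n$ is bounded or $n\to\infty$. The first case contradicts Theorem 3(b), and the second contradicts Theorem 1(b). ∎

## S3 Sampling without replacement

Let $m=1$. Suppose co-players are drawn uniformly without replacement, and learner and role model may share a game. The joint distribution of the $2n$ records then differs from ours by $O(n^2/N)$ in total variation. This is because, except with that probability, the $2n$ co-players are distinct from each other and from the two focal players. The mean imitation probability therefore changes by at most $O(n^2/N)\max\varphi$.

In the examples of Section S2.4, every list of records has probability at least $8^{-2n}$ under independent sampling. For $n\le\Lambda$, the mean imitation probability is thus at least $N^{-o(1)}\max\varphi$. Each $g_k$ changes by at most $N^{-1+o(1)}$, and $L$ changes by at most $N^{o(1)}$. This is negligible compared with $N^\sigma$, so the proof of Theorem 3(a) still applies.

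For the Padé rule with $n=\lceil(\frac12+\sigma)\Lambda\rceil$, the imitation probability is at least $P(-B)/P(B)=e^{-B+o(1)}$. Each $g_k$ therefore changes by $O(n^2/N)$, and (S2) gives $|\log(\rho/\rho^*)|=O(n^2)$.

Thus the best achievable worst-case error in $\log\rho$ exceeds $N^\sigma$ for $n\le(\frac12-\sigma)\Lambda$, and it is $O(\log^2N)$ for $n=\lceil(\frac12+\sigma)\Lambda\rceil$.
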